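# Simpson's paradox and the oracle property in additive models with a discrete covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal integration with a fixed weight estimates an average effect even when the additive model is wrong. With the optimal weight of Fan, Härdle and Mammen it has the oracle property, but its limit can then decrease where no stratum does. We ask whether one estimate can have the oracle property and also exclude such reversals. We consider one continuous covariate, and a discrete covariate that divides $n$ observations into strata of comparable size $T\ge2$. The errors are Gaussian, the design densities are Lipschitz and bounded away from zero, and the component has a bounded second derivative. Risks are conditional on the design. Call a linear estimate *sign preserving* if it is nondecreasing whenever the data are nondecreasing within each stratum.

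(i) A sign-preserving linear estimate with the oracle property exists if and only if $T/n^{1/5}\to\infty$. If additivity fails and the stratum curves have uniformly bounded continuous derivatives, every such estimate tends to the accumulated local effect.

(ii) The minimax $L_2$ rate of sign-preserving linear estimates is $n^{-2/5}+\min\{T^{-2},(nT)^{-2/7}\}$.

(iii) For arbitrary estimates whose spurious decreases must not exceed their error bound, the optimal uniform rate is $(\log n/n)^{2/5}+\{\log n/(nT)\}^{1/3}$.

## 1. Introduction

We study the regression model

$$Y_{zi}=m_z(X_{zi})+\varepsilon_{zi},\qquad i=1,\dots,T_z,\quad z=1,\dots,J.\tag{1.1}$$

Here $X_{zi}\in[0,1]$ is continuous and $z$ is the level of a discrete covariate. The observations at one level form a stratum. All sizes $T_z$ are of order $T\ge2$, and $n=\sum T_z$. The model is additive if

$$m_z(x)=f(x)+g_z.\tag{1.2}$$

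This is the model of Fan, Härdle and Mammen (1998), henceforth FHM, with a scalar variable of interest and a discrete nuisance variable. We allow $J$ to grow with $n$.

FHM smooth within strata and then average over strata. They give two arguments for this method. If (1.2) fails, it still estimates an interpretable average effect (their Remark 3). If (1.2) holds, an optimal weight gives it the bias and variance of an oracle who knows the $g_z$ (their Remark 7).

The two arguments concern different weights. Let $q_z(x)$ be the share of stratum $z$ in the design at $x$. Fixed nonnegative weights $a_z$ with sum 1 give the limit $\sum a_zm_z$, which increases if every $m_z$ does. However, they multiply the oracle variance by $\sum a_z^2/q_z(x)\ge1$. The optimal weights $a_z=q_z(x)$ move with $x$, and the centered estimate in their Remark 5 tends to $\sum_z q_z(x)\{m_z(x)-Em_z(X)\}$.

This limit is subject to Simpson's paradox. Take $J=2$ and $m_2=0$. Let $m_1$ be smooth, nondecreasing, nonconstant, and flat on $[1/2,1]$. The limit is $q_1(x)\{m_1(x)-c\}$ with $c=Em_1(X)$. If $q_1$ is strictly decreasing, the limit strictly decreases on $[1/2,1]$. Backfitting does no better: up to a constant, the least-squares additive projection has the same form, with $c=E(q_1q_2m_1)/E(q_1q_2)$.

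Must efficiency be paid for in this way? We show that the answer depends on the number of strata. Under the assumptions listed in the abstract (Condition A below), a linear estimate can have the oracle property and be free of reversals on every data set exactly when $J=o(n^{4/5})$. In that case the two requirements determine what is estimated when additivity fails. For smaller strata we find the optimal rates, both for linear and for arbitrary estimates. FHM suspected that their stratumwise method deteriorates only when the discrete covariate has many levels. Our results say how many levels can be afforded by *any* linear method that preserves signs.

The oracle property has been established for many estimates; see Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006). These papers impose no sign requirement. Without one, the rate $n^{-2/5}$ is available even for fixed $T$, as in the panel models of Henderson, Carroll and Li (2008) and Qian and Wang (2012). For a single stratum, kernel smoothers that preserve monotonicity are studied by Mukerjee (1988) and Pinelis (2021). Sign reversals of regression coefficients under heterogeneity are studied by de Chaisemartin and D'Haultfœuille (2020) and Goldsmith-Pinkham, Hull and Kolesár (2024). The latter also derive the most easily estimated convex weights for finitely many treatments.

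The limit that we obtain is the accumulated local effect of Apley and Zhu (2020). The closest work on its estimation is Zhang, Chen and Giessing (2026). With a fixed number of continuous covariates, they integrate a conditionally averaged derivative, and they obtain the one-dimensional rate for the curve and the oracle variance for its derivative. Our first estimate uses the same idea. Our estimate for small strata uses nearby observations from one stratum, the "stayers" of Hoderlein and White (2012) and Chernozhukov et al. (2015). To our knowledge, the threshold, the uniqueness of the limit and the minimax rates are new.

Section 2 defines the estimates and Section 3 states the results for linear estimates. Section 4 treats arbitrary estimates. Section 5 contains the conditions and all proofs.

## 2. Estimation procedure

Write $\mathbf X$ for the design and $p_z$ for the design density in stratum $z$. Put

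$$\bar p=\frac1n\sum_zT_zp_z,\qquad q_z=\frac{T_zp_z}{n\bar p}.$$

We estimate $f$ on $I=[1/4,3/4]$, up to a constant. Accordingly, let

$$\|u\|^2=\min_c\int_I(u-c)^2,\qquad \operatorname{osc}(u)=\sup_Iu-\inf_Iu.$$

A *linear estimate* has the form $\hat f(x)=\sum w_{zi}(x)Y_{zi}$, where the weights may depend on $\mathbf X$ in any way. Its conditional mean is denoted by $Sm$, or by $Sf$ if every $m_z$ equals $f$.

We call a linear estimate *sign preserving* if it is nondecreasing on $I$ whenever the responses are nondecreasing in $x$ within every stratum. Equivalently, $Sm$ is nondecreasing whenever all $m_z$ are. Applying this to $\pm g_z$ shows that the $g_z$ affect such an estimate only through a constant.

**2.1. Large strata.** Order each stratum by $X_{zi}$ and cut it into consecutive blocks of $k$ observations, dropping any remainder. Let $(\xi_{zr},\bar Y_{zr})$ be the mean of block $r$. Let $\tilde Y_z$ be the polygon through these points, continued as a constant at both ends. Interpolation before smoothing goes back to Clark (1977), and grouping to reduce its variance appears in Kneip and Engel (1996).

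Let $\mathcal P$ be the class of densities in Condition A. Choose $\hat p_z\in\mathcal P$ so that its distribution function is closest, in supremum norm, to the empirical one of stratum $z$. Put $W_z=T_z\hat p_z/\sum_yT_y\hat p_y$. With a kernel $K$ and $K_h=h^{-1}K(\cdot/h)$, define

$$\hat f(x)=\int K_h(x-t)\Big\{\sum_z\int_{1/2}^tW_z(s)\tilde Y_z'(s)\,ds\Big\}dt.\tag{2.1}$$

The weights act on slopes, whereas those of FHM act on levels. Since $K$ and $W_z$ are nonnegative, (2.1) is sign preserving.

**2.2. Small strata.** Divide $[0,1]$ into $N$ bins $B_1,\dots,B_N$ of width $b=1/N$, with midpoints $t_j$. Put $T'=\min(T,N)$. Split each stratum, in sampling order, into groups of size $T'$, dropping any remainder.

For $j<l$, say that a group *links* $B_j$ and $B_l$ if it has exactly one design point in each. Let $M_{jl}$ be the number of such groups. Let $D_{jl}Y$ be the average, over these groups, of the response in $B_l$ minus the response in $B_j$. Define $D_{jl}u$ likewise from the values of a function $u$, and write $\mathrm{id}(x)=x$.

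The second estimate is the polygon $\check f$ with $\check f(t_1)=0$ and

$$\check f(t_{j+1})-\check f(t_j)=b\,\frac{D_{j,j+1}Y}{D_{j,j+1}\mathrm{id}}.\tag{2.2}$$

The increment is zero if $M_{j,j+1}=0$. This estimate is also sign preserving.

## 3. Main results

Fix bandwidths $h\asymp n^{-1/5}$ and put

$$w^o_{zi}(x)=\frac{K_h(X_{zi}-x)}{n\bar p(x)},\qquad \mu_2=\int t^2K(t)\,dt.$$

An estimate has the *oracle property* if, under (1.2) and for every $f\in C^2[0,1]$,

$$E\Big(\big\|\hat f-f-\tfrac12h^2\mu_2f''-\sum_{z,i}w^o_{zi}\varepsilon_{zi}\big\|^2\,\Big|\,\mathbf X\Big)=o_P(n^{-4/5}).\tag{3.1}$$

This is the first-order expansion of a local linear smoother applied to $Y_{zi}-g_z$. It is also expansion (6.8) of FHM with their optimal weight.

**THEOREM 1.** *Suppose that Condition A holds and $h\asymp n^{-1/5}$.*

(i) *If $T/n^{1/5}\to\infty$, $k\to\infty$ and $k/(Th)\to0$, then the sign-preserving estimate (2.1) has the oracle property.*

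(ii) *If any sign-preserving linear estimate has the oracle property, then $T/n^{1/5}\to\infty$.*

**REMARK 1.** Since $n\asymp JT$, the condition is $J=o(n^{4/5})$. It says that each stratum, on its own, has many observations in a smoothing window. The weights in (2.1) are estimated from the full sample, without the sample splitting of FHM's Remark 6.

The oracle property refers only to additive models. Combined with sign preservation, it determines the limit outside them.

**THEOREM 2.** *Under Condition A, let $\hat f$ be any sign-preserving linear estimate with the oracle property. Let the $m_z$ in (1.1) be nonrandom and continuously differentiable, with uniformly bounded derivatives. Put*

$$F_n(x)=\int_{1/2}^x\sum_zq_z(t)m_z'(t)\,dt.$$

*Then $\|\hat f-Sm\|=O_P(n^{-2/5})$. For every closed interval $I'$ in the interior of $I$,*

$$\sup_{x,y\in I'}\big|Sm(y)-Sm(x)-F_n(y)+F_n(x)\big|\to0\quad\text{in probability.}$$

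**REMARK 2.** The function $F_n$ is the accumulated local effect. In general it is neither the average effect of marginal integration nor the projection estimated by backfitting.

We next determine the loss when the strata are too small. Fix $L>0$, and let $\mathcal F$ consist of the functions on $[0,1]$ whose derivative is Lipschitz with constant $L$. Define

$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F,\,g}\ E\big(\|\hat f-f\|^2\mid\mathbf X\big)^{1/2},$$

where the infimum is over sign-preserving linear estimates and the data follow (1.2).

**THEOREM 3.** *Under Condition A, both $R_n/r_n$ and $r_n/R_n$ are $O_P(1)$, where*

$$r_n=\begin{cases}(nT)^{-2/7},&2\le T\le n^{1/6},\\ T^{-2},&n^{1/6}\le T\le n^{1/5},\\ n^{-2/5},&T\ge n^{1/5}.\end{cases}$$

*The rate is attained by (2.2) with $N=\lceil(nT)^{1/7}\rceil$ in the first range. In the other two it is attained by (2.1) with $k=1$ and $h=\max(n^{-1/5},T^{-1})$.*

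**REMARK 3.** The derivative of a sign-preserving linear estimate is a positive combination of slopes across gaps between neighbors in a stratum. Long gaps cause a bias that positive weights cannot cancel. In the middle range this bias is the squared length of a typical gap. In the first range it pays to keep only unusually short gaps.

**REMARK 4.** In the first two ranges the lower bound uses only cubic polynomials $f$. Additional smoothness of $f$ therefore does not help.

## 4. Arbitrary estimates

We now drop linearity and allow reversals as large as the estimation error. Define the largest spurious decrease of an estimate by

$$\rho_m(\hat f)=\sup\{\hat f(x)-\hat f(y):\ x\le y\text{ in }I,\ \text{all }m_z\text{ are nondecreasing on }[x,y]\}.$$

Let $\mathcal M$ contain those $m=(m_1,\dots,m_J)$ for which either all $m_z$ belong to $\mathcal F$ or all $m_z$ are nondecreasing on $[0,1]$. Put

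$$\Pi(\hat f,\epsilon)=\sup_{f\in\mathcal F,\,g}P_{f+g}\{\operatorname{osc}(\hat f-f)>\epsilon\mid\mathbf X\}+\sup_{m\in\mathcal M}P_m\{\rho_m(\hat f)>\epsilon\mid\mathbf X\}.$$

The suprema are taken given the design. As with fixed effects, the stratum curves may thus be related to the design points.

**THEOREM 4.** *Suppose that Condition A holds, and let*

$$\epsilon_n=(\log n/n)^{2/5}+\{\log n/(nT)\}^{1/3}.$$

(i) *There are an estimate $\hat f$, depending on $\sigma$ and $L$, and a constant $C$ such that $\Pi(\hat f,C\epsilon_n)\to0$ in probability.*

(ii) *For every $\alpha>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\alpha$, every estimate satisfies $\Pi(\hat f,c\epsilon_n)\ge1-\alpha$.*

**REMARK 5.** The usual uniform rate is attainable exactly when $T$ is at least of order $(n/\log n)^{1/5}$. Up to a logarithm, the threshold of Theorem 1 is therefore not caused by linearity. The proof of (ii) uses only curves $m_z\in\mathcal F$.

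**REMARK 6.** A linear estimate with $\Pi(\hat f,\epsilon)<1$ must be sign preserving, because nondecreasing curves can be scaled up arbitrarily. For fixed $T$, and ignoring logarithms, the exponents are thus $2/5$ without a sign requirement, $1/3$ with one, and $2/7$ if the estimate must also be linear. These are the classical exponents for regression in one, two and three dimensions.

**REMARK 7.** The lower bounds hold even if the $p_z$ are known. We do not treat heteroscedastic errors, a multivariate component or continuous nuisance covariates.

## 5. Conditions and proofs

**CONDITION A.** The constants $A\ge1$ and $\sigma>0$ and the kernel $K$ are fixed. The quantities $J$, $T$, $T_z$ and $p_z$ may depend on $n$.

(i) $2\le T\le T_z\le AT$ for all $z$.

(ii) The $X_{zi}$ are independent, and $X_{zi}$ has density $p_z\in\mathcal P$. Here $\mathcal P$ is the class of densities on $[0,1]$ with values in $[1/A,A]$ and Lipschitz constant at most $A$.

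(iii) The $\varepsilon_{zi}$ are independent $N(0,\sigma^2)$ variables, independent of $\mathbf X$.

(iv) $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

The letters $c,C$ denote positive constants that do not depend on $n$. Except when forming the groups of Section 2.2, we number each stratum so that $X_{z1}<X_{z2}<\cdots$. We repeatedly use $|\int_Iuv|\le(\int_Iu^2)^{1/2}\|v\|$, which holds when $\int_Iu=0$. Note also that $\sum\|w^o_{zi}\|^2\le C/(nh)$.

**LEMMA 1.** *Suppose that $T\ge n^{1/6}$, $h\to0$ and $1\le k\le Th$. Then (2.1) satisfies*

$$\sup_{f\in\mathcal F}\|Sf-K_h*f\|=O_P(k^2/T^2),\tag{5.1}$$

$$nh\sum_{z,i}\|w_{zi}-w^o_{zi}\|^2=O_P\{k^{-1}+k^2/(Th)^2\}+o_P(1).\tag{5.2}$$

**PROOF.** Put $\gamma=\max_z\sup|\hat p_z-p_z|$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the distribution functions of $\hat p_z$ and $p_z$ differ by $O_P\{(\log n/T)^{1/2}\}$, uniformly in $z$. The densities are Lipschitz, so $\gamma=O_P\{(\log n/T)^{1/4}\}=o_P(1)$. Moreover,

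$$\sum_zW_z=1,\qquad W_z+|W_z'|\le C/J,\qquad |W_z-q_z|\le C\gamma/J.$$

By Chernoff's bound, with probability tending to one every stratum has at least $3k$ points on each side of $[1/8,7/8]$. We work on this event and assume $h\le1/8$. Integration by parts shows that, up to a constant,

$$\hat f(x)=\sum_z\int\omega_z(x,s)\tilde Y_z(s)\,ds,\qquad \omega_z(x,s)=K_h(x-s)W_z(s)-W_z'(s)\Gamma(x,s).\tag{5.3}$$

Here $|\Gamma|\le1$, and $\Gamma(x,s)=0$ for $x\in I$ and $s\notin[1/8,7/8]$. Only blocks with a neighbor on each side contribute to (5.3). The remaining observations also have $w^o_{zi}=0$ on $I$.

Let $d_{zr}$ be the range of the design points in blocks $r-1,r,r+1$. After the probability integral transform, a spacing over $j$ steps has the $\mathrm{Beta}(j,T_z-j+1)$ distribution. Hence, for each positive integer $a$,

$$Ed_{zr}^a\le C_a(k/T)^a.\tag{5.4}$$

Let $\tilde f_z$ be the polygon formed from the values of $f$. For $s\in[\xi_{zr},\xi_{z,r+1}]$, the number $\tilde f_z(s)$ is a convex combination of values of $f$ at points with barycenter $s$. Therefore $|\tilde f_z(s)-f(s)|\le Ld_{zr}^2/2$. Putting $f$ itself in place of every $\tilde Y_z$ in (2.1) gives $K_h*f$, up to a constant. Thus (5.3) and Young's inequality yield

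$$\|Sf-K_h*f\|\le\frac CJ\sum_z\Big(\sum_rd_{zr}^5\Big)^{1/2}.$$

There are at most $AT/k$ blocks per stratum, so (5.4) proves (5.1).

Now let $\phi_{zr}$ be the hat function at $\xi_{zr}$. For observation $i$ in block $r$, up to a constant,

$$w_{zi}(x)=k^{-1}\int\omega_z(x,s)\phi_{zr}(s)\,ds.$$

Define $\eta_{zi}$ by

$$k^{-1}\int\phi_{zr}=\frac{\xi_{z,r+1}-\xi_{z,r-1}}{2k}=\frac{1+\eta_{zi}}{T_zp_z(X_{zi})}.$$

The difference $\xi_{z,r+1}-\xi_{z,r-1}$ is an average of $k$ spacings over $2k$ steps. Each equals $V/p_z(\zeta)$, where $V\sim\mathrm{Beta}(2k,T_z-2k+1)$ and $|\zeta-X_{zi}|\le d_{zr}$. Since $E\{T_zV/(2k)-1\}^4\le Ck^{-2}$, we obtain

$$(E\eta_{zi}^4)^{1/4}\le C(k^{-1/2}+k/T).$$

For $|s-X_{zi}|\le d_{zr}$, the Lipschitz bounds on $K$, $W_z$ and $\bar p$ give

$$\big\|\omega_z(\cdot,s)-T_zp_z(X_{zi})w^o_{zi}\big\|\le\frac{C}{J\sqrt h}\big(d_{zr}/h+\gamma+\sqrt h\big).$$

Because $JT_z\ge n/A$, it follows that

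$$\|w_{zi}-w^o_{zi}\|\le\frac C{n\sqrt h}\Big\{(1+|\eta_{zi}|)\big(d_{zr}/h+\gamma+\sqrt h\big)+|\eta_{zi}|\Big\}.$$

Squaring, summing and applying the moment bounds proves (5.2). □

The next lemma underlies all the lower bounds for linear estimates. Its second part adapts the argument of Korovkin (1960) for positive operators. A *test function* will mean a smooth $\varphi\ge0$ with compact support in the interior of $I$.

For a sign-preserving linear estimate, put $Q_{zr}=\sum_{i>r}w_{zi}$. This is the fit to data consisting of one upward step in stratum $z$, so it is nondecreasing. Also, $Q_{z0}$ is constant. Define positive measures

$$\nu_z(dx,dt)=\sum_{r=1}^{T_z-1}dQ_{zr}(x)\,1\{X_{zr}<t<X_{z,r+1}\}\,dt.$$

Let $u_a(t)=t^a$ and $\beta=\sum_{a=1}^3\|Su_a-u_a\|$.

**LEMMA 2.** *Let $\Theta(x,t)$ be continuously differentiable and vanish for $x$ outside a compact subset of the interior of $I$. Then*

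$$-\sum_i\int\partial_x\Theta(x,X_{zi})\,w_{zi}(x)\,dx=\iint\partial_t\Theta\,d\nu_z.\tag{5.5}$$

*For every test function $\varphi$,*

$$\sum_z\iint\varphi(x)(t-x)^2\,d\nu_z\le C_\varphi\beta.\tag{5.6}$$

**PROOF.** Integrate by parts in $x$ and substitute $w_{zi}=Q_{z,i-1}-Q_{zi}$. The left side of (5.5) becomes

$$\sum_r\int\{\Theta(x,X_{z,r+1})-\Theta(x,X_{zr})\}\,dQ_{zr}(x),$$

which equals the right side.

Next take $\Theta=\varphi(x)(t-x)^3/3$ and expand it as $\sum_{a=0}^3\varphi_a(x)t^a$. By (5.5), the left side of (5.6) is $-\sum_a\int\varphi_a'Su_a$. Since $\sum_a\varphi_a'(x)x^a=\partial_x\Theta(x,x)=0$, we may replace $Su_a$ by $Su_a-u_a$. Each $\varphi_a'$ integrates to zero and $Su_0$ is constant. This proves (5.6). □

**LEMMA 3.** *Let a sign-preserving linear estimate have the oracle property. For every test function $\varphi$ and every fixed $L'$,*

$$\sup_m\Big|\int\varphi\,d(Sm)-\sum_{z,i}\int\varphi\,m_z'\,w^o_{zi}\Big|=o_P(1).$$

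*The supremum is over all continuously differentiable $m_z$ with $|m_z'|\le L'$.*

**PROOF.** Separating bias and variance in (3.1) gives

$$\beta=O_P(h^2),\qquad \sum\|w_{zi}-w^o_{zi}\|^2=o_P\{(nh)^{-1}\}.$$

Choose a smooth $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For fixed $\lambda\ge1$, put

$$\Theta_z(x,t)=\varphi(x)\{m_z(t)-m_z(x)\}\,\chi\Big(\frac{t-x}{\lambda h}\Big).$$

Both partial derivatives are bounded, uniformly in $m$, $\lambda$ and $h$. We evaluate the two sides of (5.5), summed over $z$.

On the right side, $\partial_t\Theta_z=\varphi(x)m_z'(t)$ when $|t-x|\le\lambda h$. Hence, for all $x$ and $t$,

$$|\partial_t\Theta_z-\varphi(x)m_z'(t)|\le C\varphi(x)(t-x)^2/(\lambda h)^2.$$

Applying (5.5) to $\varphi(x)m_z(t)$ shows that $\sum_z\iint\varphi(x)m_z'(t)\,d\nu_z=\int\varphi\,d(Sm)$. By (5.6), the right side differs from this by at most $C\beta/(\lambda h)^2$.

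On the left side, $\partial_x\Theta_z(\cdot,X_{zi})$ has integral zero and support of length at most $4\lambda h$. Replacing $w_{zi}$ by $w^o_{zi}$ therefore changes the sum by at most

$$C(n\lambda h)^{1/2}\Big(\sum\|w_{zi}-w^o_{zi}\|^2\Big)^{1/2}=\lambda^{1/2}o_P(1).$$

On the support of $w^o_{zi}$ we have $-\partial_x\Theta_z(x,X_{zi})=\varphi(x)m_z'(x)+O(h)$. Also, $\sum\int_Iw^o_{zi}\le A$.

The supremum in the lemma is thus at most $\lambda^{-2}O_P(1)+\lambda^{1/2}o_P(1)+O(h)$, where the random terms do not depend on $\lambda$. Let $n\to\infty$ and then $\lambda\to\infty$. □

**PROOF OF THEOREM 1.** For (i), apply Lemma 1 with $L\ge\sup|f''|$. Uniformly on $I$ we have $K_h*f=f+\frac12h^2\mu_2f''+o(h^2)$. The right side of (5.1) is $o_P(h^2)$ and that of (5.2) is $o_P(1)$. This gives (3.1).

For (ii), suppose that $Th$ is bounded along a subsequence. Call a design point *isolated* if it lies in $[3/8,5/8]$ and no other point of its stratum is within $4h$ of it. Before ordering, each observation is isolated with probability at least $(4A)^{-1}(1-8Ah)^{AT}\ge c$. Hence, with probability at least $c/2$, at least $cn/2$ points are isolated.

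Choose $\zeta\in C^1$ with $\zeta(v)=v$ on $[-1,1]$ and $\zeta=0$ outside $[-2,2]$. Put

$$m_z(x)=\sum_uh\,\zeta\{(x-u)/h\},$$

where $u$ runs over the isolated points of stratum $z$. The summands have disjoint supports, so the $m_z'$ are uniformly bounded. Each $m_z$ vanishes at every design point of its stratum, and so $Sm=0$.

However, $m_z'=1$ within $h$ of an isolated point of stratum $z$, and $m_z'=0$ within $h$ of any other point of that stratum. Take $\varphi=1$ on $[5/16,11/16]$. For large $n$, with probability at least $c/2$,

$$\sum_{z,i}\int\varphi\,m_z'\,w^o_{zi}\ge\frac{c}{2A}.$$

This contradicts Lemma 3. □

**PROOF OF THEOREM 2.** The first claim follows from $\sum\|w_{zi}\|^2=O_P\{(nh)^{-1}\}$.

Before ordering, $\sum_{z,i}\int\varphi m_z'w^o_{zi}$ is a sum of $n$ independent terms, each bounded by $C/n$. Its mean is

$$\sum_z\frac{T_z}n\int\varphi\,m_z'\,\frac{K_h*p_z}{\bar p}=\int\varphi F_n'+O(h).$$

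By Lemma 3, $\int\varphi\,d(Sm)-\int\varphi\,dF_n=o_P(1)$ for every test function.

Suppose first that all $m_z$ are nondecreasing. Then $d(Sm)$ is a positive measure and $F_n'$ is bounded. Enclosing the indicator of $[x,y]$ between two test functions proves convergence of each fixed increment. Monotonicity and a finite grid make the convergence uniform on $I'$. In general, write $m_z(x)=\{m_z(x)+L'x\}-L'x$, where $L'$ bounds the derivatives, and use linearity. □

**LEMMA 4.** *In Section 2.2, suppose that $N\to\infty$, $N\le n$ and $nT'b^2/\log n\to\infty$. Then $\min_{j<l}M_{jl}\ge cnT'b^2$ with probability tending to one.*

**PROOF.** There are at least $n/(2T')$ independent groups. Each links a given pair of bins with probability at least

$$T'(T'-1)(b/A)^2(1-2Ab)^{T'-2}\ge c(T'b)^2,$$

since $T'b\le1$. Apply Chernoff's bound and a union bound. □

**PROOF OF THEOREM 3.** Note that $r_n\asymp n^{-2/5}+\min\{T^{-2},(nT)^{-2/7}\}$.

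*Upper bound for $T\ge n^{1/6}$.* By Lemma 1, the bias is $O_P(h^2+T^{-2})$, uniformly over $\mathcal F$. The integrated variance is $O_P\{(nh)^{-1}\}$. The stated bandwidth gives the result.

*Upper bound for $T\le n^{1/6}$.* Here $T'=T$ and $nT\asymp b^{-7}$. By Lemma 4 we may assume that all $M_{jl}\ge cb^{-5}$.

Condition on which observations fall in which bins, and put $M=M_{j,j+1}$. The $M$ left endpoints entering $D_{j,j+1}$ are independent, with densities within a factor $1\pm Cb$ of the uniform density on $B_j$. Let $H$ be their empirical distribution function and $U$ the uniform one on $B_j$.

The variable $b^{-1}\int|H-U|$ has mean at most $Cb+M^{-1/2}\le Cb$. Changing one point changes it by at most $1/M$. By the bounded differences inequality, it exceeds its mean by $b$ with probability at most $\exp(-2Mb^2)$. The same holds for the right endpoints. Write $\bar u_j$ for the average of $u$ over $B_j$. With probability tending to one, for all $j$ and all Lipschitz $u$,

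$$|D_{j,j+1}u-(\bar u_{j+1}-\bar u_j)|\le Cb^2\sup_{B_j\cup B_{j+1}}|u'|.\tag{5.7}$$

In particular, $D_{j,j+1}\mathrm{id}=b\{1+O(b)\}$.

The expression

$$b\,D_{j,j+1}f/D_{j,j+1}\mathrm{id}-(\bar f_{j+1}-\bar f_j)$$

vanishes for linear $f$. For $f\in\mathcal F$, subtract the tangent at the common endpoint of the two bins. The remainder has derivative at most $Lb$ in absolute value on these bins, so (5.7) shows that the expression is $O(b^3)$. Summing over $j$ and interpolating gives a bias of order $b^2$, up to a constant.

Each increment (2.2) has variance at most $C/(nTb^2)$. Increments whose indices differ by two or more use disjoint observations. The variance of $\check f(x)$ is therefore at most $C/(nTb^3)\le Cb^4$.

*The lower bound $n^{-2/5}$.* Let $R$ be the maximal risk of a given sign-preserving linear estimate. Then $\beta\le CR$ and $\sigma^2\sum\|w_{zi}\|^2\le R^2$.

Use bins of width $b\asymp n^{-1/5}$. In each bin inside $I$, place a bump $f_j$ of height $cb^2$ such that all sums $\sum\pm f_j$ lie in $\mathcal F$. Then $\sum\|f_j\|^2\ge cb^4$. Averaging over the signs gives $\sum\|Sf_j-f_j\|^2\le R^2$.

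With probability tending to one, each bin contains at most $2Anb$ points. The Cauchy–Schwarz inequality then gives

$$\sum_j\|Sf_j\|^2\le Cnb^5\sum_{z,i}\|w_{zi}\|^2\le CR^2.$$

Hence $R\ge cb^2$.

*The lower bound $\min\{T^{-2},(nT)^{-2/7}\}$.* Fix a test function with $\int\varphi=1$. Put

$$c_{zr}=\int\varphi\,dQ_{zr}\ge0,\qquad \ell_{zr}=X_{z,r+1}-X_{zr}.$$

For any vector $\delta=(\delta_{zi})$, with Euclidean norm $|\delta|$, summation by parts gives

$$\sum c_{zr}(\delta_{z,r+1}-\delta_{zr})=-\sum\delta_{zi}\int\varphi'w_{zi}\le C|\delta|R.\tag{5.8}$$

The equality in (5.8), applied to $\delta_{zi}=X_{zi}$, gives the first inequality below. The second follows from (5.6), because the integral of $(t-x)^2$ over an interval of length $\ell$ is at least $\ell^3/12$:

$$\sum c_{zr}\ell_{zr}\ge1-CR,\qquad \sum c_{zr}\ell_{zr}^3\le CR.\tag{5.9}$$

We need a vector of small norm that rises across every short gap and does not fall too far across long ones. Put

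$$s=(4eA^2)^{-1}\min\{T^{-1},(nT)^{-1/7}\},\qquad \delta_{zi}=\max_{j\le i}\{2s(i-j)-(X_{zi}-X_{zj})\}.$$

These are the waiting times in a queue with arrivals at the design points and service time $2s$ [Lindley (1952)]. They satisfy

$$\delta_{z,r+1}-\delta_{zr}\ge2s-\ell_{zr}\ge\ell_{zr}-2\ell_{zr}^3/s^2.$$

The last inequality is checked separately for $\ell_{zr}\le s$ and $\ell_{zr}>s$. Combining this with (5.8) and (5.9) yields

$$1\le CR\,(s^{-2}+|\delta|).\tag{5.10}$$

Suppose that the waiting time at a point $X$ is positive. Then, for some $a\ge1$, it is at most $2sa$ and at least $a$ other points of the stratum lie in $[X-2sa,X]$. For an observation taken before ordering, the latter event has probability at most

$$\binom{T_z-1}{a}(2Asa)^a\le(2eA^2Ts)^a.$$

Since $2eA^2Ts\le1/2$,

$$E|\delta|^2\le n\sum_{a\ge1}(2sa)^2(2eA^2Ts)^a\le CnTs^3\le Cs^{-4}.$$

The vector $\delta$ does not depend on the estimate. Thus (5.10) gives $1/R_n=O_P(s^{-2})$. □

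**LEMMA 5.** *Suppose that all $M_{jl}>0$. Let $H$ be the closure of a union of at least eight consecutive bins. Let $u'$ be Lipschitz with constant $L'$. If $\eta\ge0$ and $D_{jl}u\ge-\eta$ for all pairs of bins in $H$, then*

$$u(x)-u(y)\le2\eta+12L'b^2\qquad\text{for all }x\le y\text{ in }H.$$

**PROOF.** Let $x<y$ maximize $u(x)-u(y)$, and assume that the maximum $\rho$ is positive. Then $u'(x)\le0$ and $u'(y)\le0$.

For each $t\in H$, one of the points $t\pm4b$ lies in $H$. Taylor's formula therefore gives $u'(t)\ge-\rho/(4b)-2L'b$. It follows that $|u'|\le\rho/(4b)+3L'b$ on the bins of $x$ and $y$.

If these bins coincide, then $\rho\le\rho/4+3L'b^2$. Otherwise, calling them $B_j$ and $B_l$, we have

$$-\eta\le D_{jl}u\le-\rho+2b\{\rho/(4b)+3L'b\}.$$

Both cases give the claim. □

**PROOF OF THEOREM 4.** Take $N=\lceil\epsilon_n^{-1/2}\rceil$. Then

$$b^2\asymp\epsilon_n,\qquad nb^5\min(1,Tb)\asymp\log n.\tag{5.11}$$

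(i) Put $\tau=\sigma(8\log n/\min M_{jl})^{1/2}$. By Lemma 4 and (5.11), $\tau\le Cb^2$ with probability tending to one. If some $M_{jl}$ is zero, set $\hat f=0$. Otherwise let $\hat f$ minimize $\max_{j<l}|D_{jl}Y-D_{jl}u|$ over $u\in\mathcal F$, subject to $u(0)=0$ and

$$\min(0,D_{jl}Y)-\tau\le D_{jl}u\le\max(0,D_{jl}Y)+\tau\qquad\text{for all }j<l.$$

The feasible set is compact and contains $0$.

Given $\mathbf X$, the variable $D_{jl}\varepsilon$ is $N(0,2\sigma^2/M_{jl})$. Hence $\max|D_{jl}\varepsilon|\le\tau$ with conditional probability at least $1-2N^2/n^2$, which tends to one. We work on this event.

Under (1.2), the function $f-f(0)$ is feasible, so $|D_{jl}(\hat f-f)|\le2\tau$ for all $j<l$. Lemma 5, applied to $\pm(\hat f-f)$ with $H=[0,1]$, gives $\operatorname{osc}(\hat f-f)\le Cb^2$.

For general $m$, the constraints imply

$$D_{jl}\hat f\ge\min(0,D_{jl}m)-2\tau.$$

If all $m_z$ are nondecreasing on $[0,1]$, then $D_{jl}m\ge0$, and Lemma 5 gives $\rho_m(\hat f)\le Cb^2$.

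Suppose instead that all $m_z$ lie in $\mathcal F$ and are nondecreasing on $[x,y]$, where $x<y$. Let $H$ consist of the bins meeting $[x-8b,y+8b]$. On $H\setminus[x,y]$, a set of length at most $18b$, we have $m_z'\ge-9Lb$. Thus $D_{jl}m\ge-Cb^2$ for bins in $H$, and Lemma 5 gives $\hat f(x)-\hat f(y)\le Cb^2$.

(ii) Choose smooth functions $\theta$ and $\psi$ with values in $[0,1]$ as follows. The function $\theta$ vanishes outside $(3/8,5/8)$, and $\theta(1/2)=1$. The function $\psi$ has compact support in $(0,1)$, equals 1 on $[3/8,5/8]$, and satisfies $|\psi'|\le4$.

Let $x_j$ be the left endpoint of $B_j$. Write $\theta_j(x)=\theta\{(x-x_j)/b\}$, and define $\psi_j$ likewise. For a small $\kappa>0$, put

$$f(x)=\kappa\Big\{4bx+b^2\sum_j\theta_j(x)\Big\}.$$

In each bin, $f$ falls by $\kappa b^2/2$ between $x_j+b/2$ and $x_j+5b/8$.

For each $j$ we construct a nonadditive model $m^j$ that has no such fall in $B_j$. If stratum $z$ has exactly one point $u$ in $B_j$, put $a_{zj}=\theta_j(u)$. Otherwise put $a_{zj}=0$. Obtain $m^j_z$ from $f$ by replacing $\theta_j$ with $a_{zj}\psi_j$.

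For small $\kappa$, the function $f$ and all the $m^j_z$ belong to $\mathcal F$. Every $m^j_z$ is nondecreasing on $B_j$. Moreover, $m^j_z$ agrees with $f$ at all design points of stratum $z$, except possibly those that share $B_j$ with another point of that stratum.

Let $n_j$ be the total number of these exceptional points, and let $v_j$ be the difference between the mean vectors of the data under $m^j$ and $f$. The $v_j$ have disjoint supports, and

$$|v_j|^2\le\kappa^2b^4n_j,\qquad E\sum_jn_j\le n\min(1,A^2Tb).$$

At least $N/3$ bins lie in $I$, and at least half of these satisfy $n_j\le6b\sum_ln_l$. Apply Markov's inequality and (5.11), and take $\kappa$ small enough in terms of $\alpha$. For large $n$, with probability at least $1-\alpha$, there is then a set $\mathcal J$ of at least $N/6\ge n^{1/7}$ bins in $I$ such that

$$|v_j|^2/\sigma^2\le(\log n)/8\qquad\text{for all }j\in\mathcal J.$$

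We finish with the usual second moment argument [see Tsybakov (2009), Chapter 2]. Under $P_f$ and given $\mathbf X$, the likelihood ratios $dP_{m^j}/dP_f$ are independent. They have mean 1 and second moment $\exp(|v_j|^2/\sigma^2)$. The average $\bar P$ of the $P_{m^j}$ over $\mathcal J$ therefore satisfies

$$\chi^2(\bar P,P_f)\le n^{1/8-1/7}.$$

Put $\epsilon=\kappa b^2/5$ and $G=\{\operatorname{osc}(\hat f-f)\le\epsilon\}$. On $G$, the estimate falls by more than $\epsilon$ within every bin of $\mathcal J$. Hence $\rho_{m^j}(\hat f)>\epsilon$ for all $j\in\mathcal J$. Consequently, for every estimate,

$$\Pi(\hat f,\epsilon)\ge P_f(G^c)+\bar P(G)\ge1-\chi^2(\bar P,P_f)^{1/2}.$$

The right side tends to one, and $\epsilon\asymp\epsilon_n$. □
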